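\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\pspace}{\ensuremath{\mathbf{PSPACE}}}
\newcommand{\nexptime}{\ensuremath{\mathbf{NEXPTIME}}}
\newcommand{\aexpp}{\ensuremath{\mathbf{AEXP}(\mathrm{poly})}}
\newcommand{\sigp}[1]{\ensuremath{\Sigma_{#1}^{\mathrm{P}}}}
\newcommand{\sige}[1]{\ensuremath{\Sigma_{#1}^{\mathrm{EXP}}}}
\newcommand{\pie}[1]{\ensuremath{\Pi_{#1}^{\mathrm{EXP}}}}
\newcommand{\bvv}{\ensuremath{\mathsf{BV2}}}
\newcommand{\SO}{\ensuremath{\mathsf{SO}_2}}
\newcommand{\extract}{\mathit{extract}}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\bor}{\mathbin{|}}
\newcommand{\bnot}{{\sim}}
\newcommand{\ser}{\Omega_{\mathrm{ser}}}

\title{A Complexity Dichotomy for the Fragments of Quantified\\
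  Bit-Vector Arithmetic with Binary Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Satisfiability of quantified bit-vector formulas with binary-encoded
  scalars is known to be $\aexpp$-complete when all thirteen operators of
  the theory are available. We determine its complexity for every subset of
  these operators, with equality, constants, and Boolean connectives always
  allowed. The problem is $\pspace$-complete if the subset is contained in
  $\{\leq_u,\leq_s,\bnot\}$, $\{\oplus,\bnot\}$, $\{\ll\}$, or $\{\gg\}$,
  and $\aexpp$-complete in all other cases. In particular, addition,
  multiplication, and division are each $\aexpp$-hard on their own. For
  several families of fragments, including the full logic, we also give the
  exact complexity with a fixed number of quantifier blocks.
\end{abstract}

\maketitle

\section{Introduction}

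Quantified formulas over fixed-size bit-vectors arise in the verification
and synthesis of programs and circuits. The cost of deciding them depends on
how numbers are written. With unary bit-widths, satisfiability is
$\pspace$-complete~\cite{WHM13}. With the logarithmic encoding used in
practice~\cite{BFT15}, the problem is called $\bvv$ satisfiability.
Kovásznai et al.~\cite{KFB16} left its complexity open, and Jonáš and
Strejček~\cite{JS18} proved it complete for $\aexpp$, that is, for
alternating exponential time with polynomially many alternations.

Their reduction combines bitwise conjunction and negation, concatenation,
extraction, and shifts by a variable amount, so it does not show which
operators are responsible for the hardness. In the quantifier-free case the
choice of operators matters a great deal. Fröhlich et al.~\cite{FKB13} showed
that bitwise operators with equality give an $\mathbf{NP}$-complete problem,
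which becomes $\pspace$-complete with shifts by one and $\nexptime$-complete
with shifts by arbitrary constants. For quantified formulas, the closest
results that we know concern classical theories. Kozen~\cite{Koz80} proved
the theory of Boolean algebras complete for alternating exponential time with
linearly many alternations, which in essence settles the fragment with all
bitwise operators. Grädel~\cite{Gra88} showed that this theory remains
exponentially hard with boundedly many alternations. Real addition has the
same overall complexity~\cite{FR74,Ber80}, but its fragments with bounded
alternation lie in the polynomial hierarchy~\cite{Son85}.

In this paper, we extend the theorem of Jonáš and Strejček to a
classification of all $2^{13}$ fragments obtained by choosing a subset of the
operators in their signature. Twelve fragments are $\pspace$-complete, namely
those contained in $\{\leq_u,\leq_s,\bnot\}$, $\{\oplus,\bnot\}$, $\{\ll\}$,
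or $\{\gg\}$. All the others are $\aexpp$-complete, even without constants.
Thus any one of addition, multiplication, division, bitwise and, bitwise or,
concatenation, and extraction is as hard as the whole logic, whereas a single
shift operator is not, even with variable shift amounts. We then fix the
number $k$ of quantifier blocks and find three different behaviours among the
hard fragments. Addition alone is $\sigp{k}$-complete. Bitwise and alone is
$\sige{k-1}$-complete for $k\geq2$. The full logic is $\sige{k}$-complete.
These results for fixed $k$ cover, among others, all fragments containing
both $\band$ and $\bnot$, but they do not cover every fragment.

\section{Quantified Bit-Vector Formulas and Their Fragments}

We use the signature and the size measure of~\cite{JS18}. A bit-vector $x$ of
width $n$ is identified with a number $0\leq x<2^n$, and $x[i]$ is its $i$-th
bit, counted from the least significant bit $x[0]$. The \emph{operators} are
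\[
  \Omega=\{\leq_u,\ \leq_s,\ +,\ *,\ \div,\ \bnot,\ \band,\ \bor,\ \oplus,\
  \ll,\ \gg,\ \cdot\,,\ \extract\}.
\]
They denote unsigned and signed comparison, addition and multiplication
modulo $2^n$, unsigned division, bitwise negation, and, or, and exclusive or,
logical shifts, concatenation, and extraction of a subword between fixed
positions. Their semantics is that of \textsc{smt-lib}~\cite{BFT15}. In
particular, the second argument of a shift is an arbitrary term, and a shift
by at least $n$ returns $0$. The value of division by zero plays no role
below. Widths, constants, and extraction bounds are written in binary, so
each of those occurring in a formula $\varphi$ is smaller than
$2^{|\varphi|}$.

\begin{definition}
  Let $O\subseteq\Omega$. An \emph{$O$-formula} is built from variables,
  constants, equality, the connectives $\neg,\wedge,\vee$, quantifiers, and
  operators in $O$. The \emph{$\bvv(O)$ satisfiability problem} is to decide
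  whether a closed $O$-formula is true. The problem
  $\Sigma_k$-$\bvv(O)$ is its restriction to prenex formulas with $k$
  alternating, possibly empty, quantifier blocks, the first of which is
  existential.
\end{definition}

\begin{definition}
  A set $O\subseteq\Omega$ is \emph{simple} if it is contained in one of
  the sets $\{\leq_u,\leq_s,\bnot\}$, $\{\oplus,\bnot\}$, $\{\ll\}$, and
  $\{\gg\}$.
\end{definition}

The connectives $\to$ and $\leftrightarrow$ are abbreviations, and we nest
$\leftrightarrow$ only to a bounded depth. We also use \emph{propositions}
in bit-vector formulas. A proposition $p$ stands for an equality $u_p=v_p$
between two new variables of any convenient width, and quantifying $p$ means
quantifying both variables. The symbol $\bot$ stands for $\neg(x=x)$. None of
this needs operators or constants.

\section{Alternation Complexity}

We refer to Chandra et al.~\cite{CKS81} for alternating Turing machines. In
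polynomial time they decide exactly $\pspace$. The class $\aexpp$ is obtained
by allowing time $2^{n^{O(1)}}$ and $n^{O(1)}$ alternations. Machines that
start in an existential state and alternate at most $k-1$ times define
$\sigp{k}$ in polynomial time and $\sige{k}$ in time $2^{n^{O(1)}}$. The
complements of problems in $\sige{k}$ form $\pie{k}$. We have
\[
  \pspace\subseteq\nexptime=\sige{1}\subseteq\sige{2}\subseteq\dots
  \subseteq\aexpp .
\]
Hardness refers to polynomial-time many-one reductions. Truth of quantified
Boolean formulas is $\pspace$-complete, and it is $\sigp{k}$-complete for $k$
blocks starting with an existential one~\cite{Sto76}.

Our other lower bounds start from the \emph{second-order Boolean logic} $\SO$.
Its formulas are built from $\wedge$, $\neg$, applications
$f(\rho_1,\dots,\rho_r)$ of function symbols to formulas, and quantifiers
over functions $\{0,1\}^r\to\{0,1\}$. Symbols of arity $0$ are propositions.

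\begin{theorem}[\cite{Loh12,Luc16}]\label{thm:so}
  Truth of closed prenex $\SO$ formulas is $\aexpp$-complete.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.11]{HKLV16}}]\label{thm:adqbf}
  Fix $k\geq1$ and consider closed formulas
  \begin{equation}\label{eq:adqbf}
    Q_1\bar f_1\,\dots\,Q_k\bar f_k\ \forall p_0\dots\forall p_{m-1}\ \psi ,
  \end{equation}
  where the $Q_t$ alternate, $Q_k=\exists$, each symbol $f$ has a fixed
  tuple $\bar p_f$ of distinct arguments among $p_0,\dots,p_{m-1}$, and
  $\psi$ is built by $\wedge$ and $\neg$ from the $p_j$ and the
  $f(\bar p_f)$. Truth of such formulas is $\sige{k}$-complete for odd $k$
  and $\pie{k}$-complete for even $k$.
\end{theorem}

\section{Complexity of $\bvv(O)$ Satisfiability}

Every problem $\bvv(O)$ is in $\aexpp$ by~\cite{JS18}. We first improve this
bound for simple sets, and then show that it is tight for all other sets.

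\begin{theorem}\label{thm:easy}
  If $O$ is simple, then $\bvv(O)$ satisfiability is $\pspace$-complete, and
  $\Sigma_k$-$\bvv(O)$ is $\sigp{k}$-complete for every $k\geq1$.
\end{theorem}
\begin{proof}
  The lower bounds hold because we can quantify over propositions. For the
  upper bounds, let $\varphi$ be a closed prenex $O$-formula and let
  $\ell=|\varphi|$. We show that the quantifiers need only range over values
  with descriptions of polynomial length, on which the matrix can be
  evaluated in polynomial time. An alternating machine then decides
  $\varphi$ in polynomial time by following its prefix. No operator in $O$
  connects different widths, so we treat each width $n$ of $\varphi$
  separately.

  In the first two cases we show that a width $n>n'=2\ell+1$ can be replaced
  by $n'$. It suffices to give Duplicator a strategy in the $\ell$-round
  Ehrenfeucht--Fraïssé game between the two widths that preserves all atomic
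  formulas with constants below $2^\ell$.

  \emph{The case $O\subseteq\{\leq_u,\leq_s,\bnot\}$.} Represent $x$ by the
  pair $(s,y)$, where $s$ is its most significant bit and
  $y=\min(x,\bnot x)$. This is a bijection onto $\{0,1\}\times[0,2^{n-1})$.
  Negation flips $s$ and keeps $y$, and a constant $c$ is $(0,c)$ in both
  widths. Each of the relations $=,\leq_u,\leq_s$ between $(s,y)$ and
  $(s',y')$ is determined by $s$, $s'$, and the relative order of $y$ and
  $y'$. Duplicator copies $s$, and also copies $y$ if $y<2^\ell$. For larger
  $y$ she follows a winning strategy on the linear orders
  $[2^\ell,2^{n-1})$ and $[2^\ell,2^{n'-1})$. Such a strategy exists because
  both orders have at least $2^\ell$ elements~\cite[Theorem 3.6]{Lib04}.

  \emph{The case $O\subseteq\{\oplus,\bnot\}$.} Bit-vectors form a vector
  space over $\mathbb F_2$, and $\bnot x=x\oplus\bnot0$. In both widths, the
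  numbers below $2^\ell$ and the vector $\bnot0$ span a subspace of dimension
  $\ell+1$. Duplicator starts with the natural isomorphism between these
  subspaces and extends it in every round. A vector in the current subspace
  is answered by the corresponding vector. Any other vector is answered by a
  vector outside the current subspace of the other width. One exists, since
  the dimension before each round is at most $2\ell<n'$.

  \emph{The case $O=\{\circ\}$, where $\circ$ is a shift.} Put
  $\pi(x)=x\circ1$, so that $x\circ y=\pi^y(x)$. Turn a vector into a word
  by reading its bits and dropping the initial zeros. We read from the most
  significant bit for $\gg$, and from the least significant bit for $\ll$.
  Then $0$ is the empty word, the other vectors are exactly the words of
  length at most $n$ that begin with $1$, and $\pi$ deletes the last letter.

  Let $D_j$ be the set of vectors with at most $\ell+j$ ones. The set $D_0$
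  contains all constants of $\varphi$ of this width and all numbers below
  $n$. Every permutation $\sigma$ that commutes with $\pi$ and fixes $D_0$
  pointwise satisfies $\sigma(x\circ y)=\sigma(x)\circ\sigma(y)$. Indeed,
  if $y\in D_0$, then $\sigma(y)=y$. Otherwise both $y$ and $\sigma(y)$ lie
  outside $D_0$, so they are at least $n$ and both sides are $0$. Hence
  $\sigma$ is an automorphism.

  Let $j\geq1$ and $x\notin D_{j-1}$. Write $x=uv$, where $u$ is the shortest
  prefix with $\ell+j$ ones. Define $\sigma(uv')=u(v'\oplus v)$, where $v$
  is cut or padded with zeros at its end to the length of $v'$, and let
  $\sigma$ fix all words without the prefix $u$. This permutation commutes
  with $\pi$, fixes $D_{j-1}$ pointwise, and maps $x$ to $u0\dots0\in D_j$.
  By induction from the outermost quantifier, the $j$-th quantifier of
  $\varphi$ can therefore be restricted to $D_j$.

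  We describe a vector in $D_\ell$ by listing the positions of its at most
  $2\ell$ ones. If $y$ has a one at a position $\ell$ or higher, then
  $x\circ y=0$. Otherwise we compute $y$ in binary, move the positions
  listed for $x$, and discard those outside $[0,n)$. So the matrix can be
  evaluated in polynomial time.
\end{proof}

We turn to hardness. Jonáš and Strejček~\cite{JS18} store the table of a
Boolean function in a bit-vector and read its entries by an indexing term.
Coding exponentially large sets by single elements is also the basis of the
classical lower bounds~\cite{FR74,CH90}. We use a version of this method in
which the code is arbitrary and may depend on parameters that we do not have
to define.

\begin{definition}
  Let $T(x,\bar z,\bar p)$ be a formula with a free bit-vector variable $x$,
  free bit-vector variables $\bar z$ called \emph{parameters}, and free
  propositions $\bar p=p_0,\dots,p_{m-1}$. For fixed $\bar z$, each value of
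  $x$ \emph{represents} the Boolean function
  $\bar p\mapsto T(x,\bar z,\bar p)$. A value of $\bar z$ is
  \emph{complete} if every function $\{0,1\}^m\to\{0,1\}$ is represented. A
  set $O$ \emph{has lookups} if, for every $m\geq1$, an $O$-formula $T$
  without constants that admits a complete value of $\bar z$ can be
  constructed in time polynomial in $m$.
\end{definition}

\begin{lemma}\label{lem:lookup}
  If $O$ has lookups, then $\bvv(O)$ satisfiability is $\aexpp$-hard, even
  for formulas that have no constants and use only the widths occurring in a
  single formula $T$.
\end{lemma}
\begin{proof}
  We reduce from the problem in Theorem~\ref{thm:so}. Let
  $\varphi=\overline Q\psi$ be a closed prenex $\SO$ formula in which every
  quantified symbol occurs in $\psi$. Let $m\geq1$ bound its arities, and
  take the formula $T$ for this $m$. Define $\mathit{Complete}(\bar z)$ as
  \[
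    \bigl(\exists x\forall\bar q\,\neg T(x,\bar z,\bar q)\bigr)\ \wedge\
    \forall x\forall\bar p\,\exists x'\forall\bar q\,
    \bigl(T(x',\bar z,\bar q)\leftrightarrow
    (T(x,\bar z,\bar q)\vee\bar q=\bar p)\bigr),
  \]
  where $\bar q=\bar p$ means $\bigwedge_j(q_j\leftrightarrow p_j)$. It says
  that the zero function is represented, and that the represented functions
  are closed under setting one value to $1$. Thus it holds exactly for the
  complete values of $\bar z$.

  Introduce a variable $x_f$ for each symbol $f$, and a proposition $s_\rho$
  for each subformula $\rho$ of $\psi$. Let $\delta_\rho$ be
  \[
    \begin{array}{ll}
      s_\rho\leftrightarrow(s_{\rho_1}\wedge s_{\rho_2})
        &\text{if }\rho=\rho_1\wedge\rho_2,\\
      s_\rho\leftrightarrow\neg s_{\rho_1}
        &\text{if }\rho=\neg\rho_1,\\
      s_\rho\leftrightarrow
        T(x_f,\bar z,s_{\rho_1},\dots,s_{\rho_r},\bot,\dots,\bot)
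        &\text{if }\rho=f(\rho_1,\dots,\rho_r).
    \end{array}
  \]
  Let $\overline Q^{BV}$ result from $\overline Q$ by replacing each $f$
  with $x_f$. The reduction outputs
  \[
    \exists\bar z\,\Bigl(\mathit{Complete}(\bar z)\wedge
    \overline Q^{BV}\,\exists\bar s\,
    \bigl(s_\psi\wedge\textstyle\bigwedge_\rho\delta_\rho\bigr)\Bigr).
  \]
  Fix a complete value of $\bar z$. For a symbol $f$ of arity $r$, every
  value of $x_f$ determines an $r$-ary function by setting the last $m-r$
  arguments to $0$, and every $r$-ary function arises in this way. The
  formulas $\delta_\rho$ force each $s_\rho$ to be the value of $\rho$ under
  these functions. By induction on the prefix, the second conjunct has the
  same truth value as $\varphi$. Since a complete value exists, so has the
  whole formula.
\end{proof}

\begin{theorem}\label{thm:hard}
  If $O$ is not simple, then $\bvv(O)$ satisfiability is $\aexpp$-hard, even
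  for formulas without constants. If $O\setminus\{\cdot,\extract\}$ is not
  simple, then in addition all variables can have the same width.
\end{theorem}
\begin{proof}
  If $O$ contains none of $+,*,\div,\band,\bor,\cdot,\extract$, then it is
  a subset of $\{\leq_u,\leq_s,\bnot,\oplus,\ll,\gg\}$. If such a subset is
  not simple, it contains a shift and another operator, or it contains
  $\oplus$ and a comparison. It therefore suffices to show that these seven
  single operators and eleven pairs have lookups. Only the constructions for
  $\cdot$ and $\extract$ will use more than one width.

  Put $N=2^m$, and let $i=\sum_j2^jp_j<N$ be the number encoded by $\bar p$.
  Every constant in the formulas below is shorthand for a parameter, whose
  intended value is that constant. We verify that the intended values are
  complete.

  The first two constructions use the width $n=N+2$ and follow walks in a
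  graph. Given formulas $E(u,v)$ and $P(u)$, put $E_0=E$ and use the
  standard doubling step~\cite{Sto76,FR74}
  \[
    E_{j+1}(u,v)\equiv\exists w\forall u'\forall v'\,
    \bigl(((u'=u\wedge v'=w)\vee(u'=w\wedge v'=v))\to E_j(u',v')\bigr).
  \]
  The formula $E_j$ says that there is an $E$-walk of length $2^j$ from $u$
  to $v$. Let
  \begin{multline*}
    T\equiv\exists y_0\dots\exists y_m\,\Bigl(y_0=x\wedge P(y_m)\wedge{}\\
    \bigwedge_{j<m}\bigl((p_j\wedge E_j(y_j,y_{j+1}))\vee
    (\neg p_j\wedge y_j=y_{j+1})\bigr)\Bigr).
  \end{multline*}
  Then $T$ holds if and only if some $E$-walk of length $i$ leads from $x$
  to a vector satisfying $P$. For the formulas $E$ and $P$ below, the size of
  $T$ is polynomial in $m$.

  \emph{1. Removing digits.} Take $E(u,v)\equiv u=s_0(v)\vee u=s_1(v)$ and
  $P(u)\equiv\exists w\,(u=s_1(w))$, with the following terms.
  \[
    \begin{array}{lll}
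      \toprule
      \text{Operators}&s_0(v)&s_1(v)\\
      \midrule
      \{+\}&v+v&v+v+1\\
      \{\ll,\oplus\}&v\ll1&(v\ll1)\oplus1\\
      \{\ll,\bnot\}&v\ll1&\bnot((\bnot v)\ll1)\\
      \{\gg,\oplus\}&v\gg1&(v\gg1)\oplus2^{n-1}\\
      \{\gg,\bnot\}&v\gg1&\bnot((\bnot v)\gg1)\\
      \{*\}&v*v&5*v*v\\
      \bottomrule
    \end{array}
  \]
  Now $T$ says that $x=s_{b_0}(\dots s_{b_{i-1}}(s_1(w))\dots)$ for some
  vector $w$ and bits $b_0,\dots,b_{i-1}$. In the first three rows
  $s_b(v)=2v+b\bmod2^n$, so $T$ holds if and only if $x[i]=1$. The next two
  rows are mirror images, and $T$ holds if and only if $x[n-1-i]=1$.

  In the last row, $T$ says that
  $x\equiv5^{2^i+c}\,w^{2^{i+1}}\pmod{2^n}$ for some $w$ and some
  $0\leq c<2^i$. Recall that $5$ has order $2^{n-2}=2^N$ modulo $2^n$, and
  that every odd residue is of the form $\pm5^d$. Take $x=5^a$ with
  $0\leq a<2^N$. Then $w$ must be odd, and the condition becomes
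  $a\equiv2^i+c+2^{i+1}d\pmod{2^N}$ for some $c<2^i$ and some $d$. As
  $i<N$, this says that the $i$-th bit of $a$ is $1$. Thus every function is
  represented in all six rows.

  \emph{2. Moving a bit to one end.} Take $E(u,v)\equiv v=s(u)$, so that $T$
  holds if and only if $P(s^i(x))$ does. Here $\leq$ is either of the two
  comparisons.
  \[
    \begin{array}{lll}
      \toprule
      \text{Operators}&s(u)&P(u)\\
      \midrule
      \{\div\}&u\div2&\exists w\,(w\div2=u\div2\wedge w\div u=0)\\
      \{\gg,\leq\}&u\gg1&\exists w\,(w\gg1=u\gg1\wedge\neg(u\leq w))\\
      \{\ll,\gg\}&u\gg1&((u\gg1)\ll1)\neq u\\
      \{\ll,\leq_u\}&u\ll1&2^{n-1}\leq_u u\\
      \{\ll,\leq_s\}&u\ll1&\neg(0\leq_s u)\\
      \bottomrule
    \end{array}
  \]
  In the first three rows, $P$ holds for a nonzero $u$ exactly when $u$ is
  odd. In the first row this is because $w\div u=0$ means $w<u$. In the
  second, $u$ and $w$ have the same sign bit, so both comparisons agree on
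  them. If $x[n-1]=1$, then $s^i(x)\neq0$, and $T$ holds if and only if
  $x[i]=1$. In the last two rows, $P$ tests the most significant bit, and $T$
  holds if and only if $x[n-1-i]=1$. Again every function is represented.

  \emph{3. Addressing a bit.} Use the width $n=N$. For $j<m$, let $\mu_j$ be
  the vector whose bit at each position $t$ is the $j$-th bit of $t$.

  For $\{\band\}$, take parameters $z_{j,1}$, $z_{j,0}$, and $o$ with the
  intended values $\mu_j$, $\bnot\mu_j$, and $0$. Define
  \begin{align*}
    \mathit{Sel}(\bar p,\bar y)&\equiv\textstyle\bigwedge_{j<m}
      \bigl((p_j\wedge y_j=z_{j,1})\vee(\neg p_j\wedge y_j=z_{j,0})\bigr),\\
    T&\equiv\exists\bar y\,\bigl(\mathit{Sel}(\bar p,\bar y)\wedge
      x\band y_0\band\dots\band y_{m-1}\neq o\bigr).
  \end{align*}
  The selected vectors satisfy $y_0\band\dots\band y_{m-1}=2^i$, so $T$ holds
  if and only if $x[i]=1$. Complementation is an isomorphism that turns
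  $\band$ into $\bor$. Hence the same formula with $\bor$ and complemented
  parameters works for $\{\bor\}$.

  For $\{\oplus,\leq\}$, put $B(u,e)\equiv\neg(u\leq u\oplus e)$ and
  \[
    T\equiv\exists e\,\bigl(B(x,e)\wedge
    \textstyle\bigwedge_{j<m}(p_j\leftrightarrow B(z_j,e))\bigr).
  \]
  With the unsigned comparison, $B(u,e)$ holds exactly when $e\neq0$ and $u$
  has a one at the position of the highest one of $e$. For $z_j=\mu_j$, the
  formula $T$ thus holds if and only if $x[i]=1$. With the signed comparison,
  $B(u,e)$ is the unsigned $B(u\oplus2^{n-1},e)$. For
  $z_j=\mu_j\oplus2^{n-1}$, the formula $T$ then holds if and only if
  $(x\oplus2^{n-1})[i]=1$.

  \emph{4. Halving.} For $\{\cdot\}$ and $\{\extract\}$, let $x$ have width
  $N$. The formula $T$ asserts that there are $y_0,\dots,y_m$, with $y_j$ of
  width $2^j$, such that $y_m=x$, $y_0=1$, and each $y_j$ with $j<m$ is the
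  upper half of $y_{j+1}$ if $p_j$ holds and the lower half otherwise. The
  halves are extraction terms. With concatenation, the two conditions are
  $\exists w\,(y_{j+1}=y_j\cdot w)$ and $\exists w\,(y_{j+1}=w\cdot y_j)$.
  Once more, $T$ holds if and only if $x[i]=1$.

  Lemma~\ref{lem:lookup} completes the proof.
\end{proof}

\begin{example}
  Let $m=2$, so that the first construction uses the width $6$. With
  addition, $x=6$ represents the exclusive or of $p_0$ and $p_1$. For
  instance, the walks of length $2$ from $6$ end in $1$, $17$, $33$, and
  $49$, all of which satisfy $P$. With multiplication, the same function is
  represented by $x=5^6\bmod64=9$.
\end{example}

\begin{corollary}\label{cor:main}
  Let $O\subseteq\Omega$. The $\bvv(O)$ satisfiability problem is
  $\pspace$-complete if $O$ is simple, and $\aexpp$-complete otherwise.
\end{corollary}

The intended amount of every shift in the proof of Theorem~\ref{thm:hard} is
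$1$. Corollary~\ref{cor:main} therefore remains true if shifts are allowed
only by constants, or only by one.

\section{Complexity with Bounded Alternation}

The hard fragments behave differently once the number of quantifier blocks is
fixed. We first show that addition then stays in the polynomial hierarchy, as
it does over the reals~\cite{Son85}. The proof is a quantitative version of
the counting argument behind quantifier elimination for
modules~\cite{Bau76}.

Let $M_n=\mathbb Z/2^n\mathbb Z$. An \emph{$h$-test} is a condition
$\lambda=0$ or $2^d\mid\lambda$, where $0\leq d\leq h$ and $\lambda$ is a
linear form with integer coefficients of absolute value at most $2^h$. There
are at most $K=(h+2)(2^{h+1}+1)^r$ such tests in $r$ variables. A tuple over
$M_n$ and a tuple over $M_{n'}$ are \emph{$h$-equivalent} if they satisfy the
same $h$-tests.

\begin{lemma}\label{lem:ext}
  There is a polynomial $H=H(h,r)\geq h$ with the following property. Let
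  $n,n'\geq H$, and let $\bar a$ over $M_n$ and $\bar b$ over $M_{n'}$ be
  $H$-equivalent. For every extension $\bar a\bar a'$ of length at most $r$,
  there is $\bar b'$ such that $\bar a\bar a'$ and $\bar b\bar b'$ are
  $h$-equivalent.
\end{lemma}
\begin{proof}
  Let $\bar x$ and $\bar y$ be variables for $\bar a$ and $\bar a'$. For a
  set $S$ of $h$-tests in $\bar x\bar y$, let $V(S)$ be the space of rational
  vectors $\bar y$ with $\lambda(\bar0,\bar y)=0$ for all equations
  $\lambda=0$ in $S$. Put $\alpha(S)=\dim V(S)$.

  We claim that there is a polynomial $G=G(h,r)\geq h$ such that every $S$
  has a set $C(S)$ of $G$-tests in $\bar x$ and an integer $\beta(S)$ with
  $|\beta(S)|\leq G$ satisfying the following. For every $n\geq G$ and every
  value of $\bar x$ over $M_n$, the number of $\bar y$ that satisfy $S$ is
  $2^{\alpha(S)n+\beta(S)}$ if $\bar x$ satisfies $C(S)$, and $0$ otherwise.

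  To prove the claim, let $R$ be the ring of rationals with odd denominators.
  It is a local principal ideal domain, and each $M_n$ is an $R$-module. A
  submodule of $R^r$ has at most $r$ generators, and by Nakayama's lemma they
  can be selected from any generating set. Apply this to the forms in the
  equations of $S$, and for each $d$ to the forms in its tests
  $2^d\mid\lambda$. We obtain at most $(h+2)r$ tests with the same solutions
  in every $M_n$ and the same space $V(S)$.

  Replace each remaining test $2^d\mid\lambda$ by $\lambda=2^dw$ with a new
  variable $w$. When the test holds, $w$ has exactly $2^d$ possible values.
  The result is a system $A(\bar y,\bar w)=B\bar x$ with integer matrices of
  polynomial size, and the rational kernel of $A$ has dimension $\alpha(S)$.
  Take a Smith normal form $UAW=D$, where $U$ and $W$ are unimodular and the
  entries of $U$ and $D$ have polynomial bit-length~\cite{KB79}. Let
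  $2^{d_1},\dots,2^{d_\rho}$ be the largest powers of two that divide the
  nonzero diagonal entries of $D$. For $n\geq\max_t d_t$, the system is
  solvable over $M_n$ exactly when $2^{d_t}\mid(UB\bar x)_t$ for $t\leq\rho$
  and $(UB\bar x)_t=0$ for $t>\rho$. It then has
  $2^{\alpha(S)n+d_1+\dots+d_\rho}$ solutions. Dividing by the number of
  choices for $\bar w$ proves the claim.

  Choose a polynomial $H>2G+\log_2K$. Let $\Gamma$ be the set of $h$-tests
  satisfied by $\bar a\bar a'$, and put $\alpha=\alpha(\Gamma)$. Split the
  other $h$-tests $\delta$ into the set $\Delta_0$ of those with
  $V(\Gamma\cup\{\delta\})=V(\Gamma)$ and the set $\Delta_1$ of the rest.
  Call $\bar y$ a \emph{candidate} if it satisfies $\Gamma$ and no test in
  $\Delta_0$. We have $\alpha(\Gamma\cup S)=\alpha$ for all
  $S\subseteq\Delta_0$. By inclusion and exclusion, the number of candidates
  for $\bar x=\bar a$ is $\gamma2^{\alpha n}$, where
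  \[
    \gamma=\sum_{\substack{S\subseteq\Delta_0\\
      \bar a\text{ satisfies }C(\Gamma\cup S)}}
      (-1)^{|S|}\,2^{\beta(\Gamma\cup S)} .
  \]
  This is an integer multiple of $2^{-G}$, and it is positive because
  $\bar a'$ is a candidate. Since $\bar a$ and $\bar b$ are $G$-equivalent,
  the number of candidates for $\bar x=\bar b$ is
  $\gamma2^{\alpha n'}\geq2^{\alpha n'-G}$. Each test in $\Delta_1$ holds for
  at most $2^{(\alpha-1)n'+G}$ of them. As $n'>2G+\log_2K$, some candidate
  $\bar b'$ satisfies no test in $\Delta_1$. Then $\bar b\bar b'$ satisfies
  exactly the $h$-tests in $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:add}
  If $O\subseteq\{+,\bnot\}$, then $\Sigma_k$-$\bvv(O)$ is
  $\sigp{k}$-complete for every fixed $k\geq1$.
\end{theorem}
\begin{proof}
  Hardness follows from Theorem~\ref{thm:easy} for the empty set. For
  membership, let $\varphi$ have $k$ blocks and size $\ell$. Add to each
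  width a free variable with the value $1$. Since $\bnot t=-1-t$, every atom
  is then a $2\ell$-test in at most $r=\ell+1$ variables. Put $h_0=2\ell$,
  $h_{j+1}=H(h_j,r)$, and $n'=h_k+1$. For fixed $k$, the number $n'$ is
  polynomial in $\ell$.

  Let $n>n'$. The one-element tuples $(1)$ over $M_n$ and over $M_{n'}$ are
  $h_k$-equivalent, because in both rings an $h_k$-test on $1$ has the same
  outcome as in $\mathbb Z$. By Lemma~\ref{lem:ext}, Duplicator can answer
  $k$ successive blocks of values, each chosen in either ring, so that the
  final tuples are $h_0$-equivalent. She does this separately for each width
  of $\varphi$. Hence replacing every width $n>n'$ by $n'$ preserves the
  truth of $\varphi$. The resulting formula has polynomial widths and can be
  decided in $\sigp{k}$.
\end{proof}

With bitwise conjunction we reach the exponential hierarchy. The level depends
on whether all operators belong to the set
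\[
  \ser=\{\leq_u,\leq_s,+,\bnot,\band,\bor,\oplus\}
\]
of operators that can be evaluated serially, one bit position at a time. The
lower bound in part~(a) below is a bit-vector counterpart of Grädel's
results~\cite{Gra88}. The one in part~(b) extends the encoding of dependency
quantified formulas used for the quantifier-free case
in~\cite{FKB13,KFB16}.

\begin{theorem}\label{thm:levels}
  Let $k\geq1$ and $O\subseteq\Omega$.
  \begin{enumerate}
  \item[(a)] If $O\subseteq\ser$ and $O$ contains $\band$ or $\bor$, then
    $\Sigma_{k+1}$-$\bvv(O)$ is $\sige{k}$-complete.
  \item[(b)] If $O\not\subseteq\ser$ and $O$ contains both $\band$ and
    $\bnot$, then $\Sigma_k$-$\bvv(O)$ is $\sige{k}$-complete.
  \end{enumerate}
\end{theorem}
\begin{proof}
  \emph{Membership.} As in~\cite{JS18}, the machine writes down values for
  the first $k$ blocks in exponential time, alternating $k-1$ times. In~(b)
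  it then evaluates the matrix.

  In~(a) it decides the last block deterministically, scanning the bit
  positions upwards from $0$. A \emph{state} consists of a carry bit for each
  occurrence of $+$ and, for each atom, the result ($<$, $=$, or $>$) of
  comparing the parts of its two sides read so far. A state and the bits of
  all variables at the current position determine the next state. Atoms whose
  width is exhausted are left unchanged, and the sign position is compared in
  reverse for $\leq_s$. The machine maintains the set of states reachable by
  some choice of bits for the variables of the last block. There are
  exponentially many states, positions, and choices per position. The final
  set gives all attainable combinations of truth values of the atoms, which
  decides the last quantifier block.

  \emph{Hardness.} We translate a formula~\eqref{eq:adqbf}, where we may
  assume $m\geq1$, into a prenex $O$-formula with the same truth value. It
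  starts with $Q_1$ and has $k+1$ blocks in~(a) and $k$ blocks in~(b). For
  even $k$ we negate the result. By Theorem~\ref{thm:adqbf}, this gives
  $\sige{k}$-hardness for every $k$. Each symbol $f$ becomes a variable $x_f$
  of width $n=2^m$, and $\bar x_t$ denotes the variables for $\bar f_t$.

  (a) We use no constants, so by duality it suffices to consider $\band$.
  Take the parameters $\bar z$, including $o$, and the formula
  $\mathit{Sel}$ from the third construction in Theorem~\ref{thm:hard}. Let
  $\mathit{Good}(\bar z)$ be the universal formula
  \begin{multline*}
    \forall u\,(u\band o=o)\ \wedge\
    \textstyle\bigwedge_j(z_{j,0}\band z_{j,1}=o)\ \wedge\\
    \forall\bar q\,\forall\bar y\,\bigl(\mathit{Sel}(\bar q,\bar y)\to
    y_0\band\dots\band y_{m-1}\neq o\bigr).
  \end{multline*}
  The intended parameters satisfy it. Whenever it holds, we have $o=0$, and
  the $2^m$ selected conjunctions are nonzero and pairwise disjoint. So
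  $\bar z$ is then complete.

  Replace each $f(\bar p_f)$ in $\psi$ by
  $x_f\band y^f_0\band\dots\band y^f_{m-1}\neq o$, add the premises
  $\mathit{Sel}((\bar p_f,\bot,\dots,\bot),\bar y^f)$, and quantify $\bar p$
  and all $\bar y^f$ universally. Call the resulting universal formula
  $\psi'$. Each premise has exactly one solution $\bar y^f$. Thus, for
  complete $\bar z$, the formula $\psi'$ expresses $\forall\bar p\,\psi$ for
  the functions represented by the $x_f$. The translation is
  \[
    \begin{array}{ll}
      \exists\bar z\,\exists\bar x_1\dots\exists\bar x_k\,
        (\mathit{Good}(\bar z)\wedge\psi')&\text{for odd }k,\\
      \forall\bar z\,\forall\bar x_1\dots\exists\bar x_k\,
        (\neg\mathit{Good}(\bar z)\vee\psi')&\text{for even }k.
    \end{array}
  \]
  Both have prenex forms with $k+1$ blocks. In the second, the existential
  quantifiers of $\neg\mathit{Good}$ join the $k$-th block.

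  (b) We first give a translation that uses $\band$, $\bnot$, the constant
  $0$, and left shifts by $2^j$ for $j<m$. The equation
  $z_j=(\bnot z_j)\ll2^j$ has the unique solution $z_j=\mu_j$, by induction
  on the bit position. For this value, the equation
  \[
    \bigl((x\band\bnot z_j)\ll2^j\bigr)=x\band z_j
  \]
  says that $x[i]$ does not depend on the $j$-th bit of $i$. Let $G_t$ be the
  conjunction of these equations for $x=x_f$, over all $f$ in $\bar f_t$ and
  all $p_j$ not in $\bar p_f$. The solutions of $G_t$ are exactly the tables
  of the possible interpretations of $\bar f_t$.

  Obtain a term $\psi^{BV}$ from $\psi$ by replacing $p_j$, $f(\bar p_f)$,
  $\wedge$, and $\neg$ with $z_j$, $x_f$, $\band$, and $\bnot$. Its $i$-th
  bit is the value of $\psi$ under the assignment encoded by $i$. Let
  $\theta_{k+1}$ be $\bnot\psi^{BV}=0$. For $t\leq k$, let $\theta_t$ be
  $G_t\wedge\theta_{t+1}$ if $Q_t=\exists$, and $G_t\to\theta_{t+1}$ if
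  $Q_t=\forall$. Since $\bar z$ is uniquely determined and $G_t$ mentions
  only $\bar x_t$ and $\bar z$, formula~\eqref{eq:adqbf} is equivalent to
  \[
    Q_1\bar x_1\dots\exists\bar x_k\,\exists\bar z\,
    \bigl(\textstyle\bigwedge_j z_j=((\bnot z_j)\ll2^j)\ \wedge\
    \theta_1\bigr).
  \]
  Reversing the order of bits shows that we may equally well use right shifts
  throughout.

  It remains to define the shifts by $2^j$, in one of the two directions, by
  existential $O$-formulas of polynomial size. We can then name each shifted
  term by a new variable, add its definition as a conjunct, and put all new
  variables into the last block. The set $O$ contains one of the following
  six operators.
  \begin{itemize}
  \item For $\ll$ and $\gg$, we use the constants $2^j$.
  \item For $*$, the left shift is multiplication by $c_j=2^{2^j}$. These
    values are defined by $c_0=2$ and $c_{j+1}=c_j*c_j$.
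  \item For $\div$, the right shift is division by $c_j$. We have $c_0=2$,
    and for $j+1<m$ the value $c_{j+1}$ is the only $c$ satisfying
    \[
      c\div c_j=c_j\ \wedge\ \exists w\,\bigl((w\div2)\band\bnot w=0\ \wedge\
      c=w\band\bnot(w\div2)\bigr).
    \]
    Indeed, the second conjunct says that $c$ is zero or a power of two, and
    the first says that $c_j^2\leq c<c_j^2+c_j$.
  \item For $\cdot$, the equation $v=u\ll2^j$ is equivalent to
    $\exists u'\exists u''\,(u=u'\cdot u''\wedge v=u''\cdot0)$, where $u'$
    and $0$ have width $2^j$.
  \item For $\extract$, we equate the upper $n-2^j$ bits of $v$ with the
    lower $n-2^j$ bits of $u$, and the lower $2^j$ bits of $v$ with $0$.
    \qedhere
  \end{itemize}
\end{proof}

\begin{table}[!tbp]
  \begin{center}
    \begin{tabular}{lll}
      \toprule
      Operator set $O$&$k$ blocks&Unbounded\\
      \midrule
      Simple&$\sigp{k}$&$\pspace$\\
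      $\{+\}$ or $\{+,\bnot\}$&$\sigp{k}$&$\aexpp$\\
      $O\subseteq\ser$, containing $\band$ or $\bor$
        &$\sige{k-1}$ for $k\geq2$&$\aexpp$\\
      $O\not\subseteq\ser$, containing $\band$ and $\bnot$
        &$\sige{k}$&$\aexpp$\\
      Any other set&not determined here&$\aexpp$\\
      \bottomrule
    \end{tabular}
  \end{center}
  \caption{Completeness results for quantified bit-vector formulas with
    binary encoding. The last column for $O=\Omega$ is the theorem
    of~\cite{JS18}.}
  \label{tbl:results}
\end{table}

\section{Conclusions}

We have determined the complexity of quantified bit-vector formulas with
binary encoding for every subset of the operators in $\Omega$. Unless
$\pspace=\aexpp$, there are exactly four maximal fragments decidable in
polynomial space, and every fragment outside them is as hard as the full
logic. Table~\ref{tbl:results} summarizes this dichotomy together with our
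results for a fixed number of quantifier blocks. We leave open the exact
complexity with fixed alternation for the sets in its last row, such as
$\{*\}$ and $\{+,*\}$.

\end{document}
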